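\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\UN}{\mathbb{U}(N)}
\newcommand{\Sone}{\mathbb{S}^1}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\re}{Re}

\title[High powers of random elements of compact Lie groups]{High powers of random elements of compact Lie groups: a convergence criterion, and a sharp threshold for unitary matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{random matrix, high powers, compact Lie group, Rajchman measure, total variation}

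\begin{document}

\begin{abstract}
Phillips proved that, under an absolute continuity assumption, the eigenvalues of the powers $U^m$ of a random element of a compact connected Lie group approach the distribution that Rains found for high powers of Haar measure. We replace this assumption by a necessary and sufficient condition, determine every possible limit of $U^m$ on any compact Lie group, and give rates on connected groups when $U$ has a Sobolev density. We then let the dimension grow. Suppose that $U\in\UN$ has density proportional to $\exp(-N\tr V(U))$, where $V$ is fixed and $V'$ is H\"older continuous of exponent greater than $1/2$. We show that the eigenvalues of $U^m$ approach $N$ independent uniform points in total variation if and only if $\liminf m/N$ is at least the supremum of the equilibrium density, and we compute the limiting distance below this threshold. The result fails at H\"older exponent $1/2$.
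\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The eigenvalues of a Haar-distributed matrix $H\in\UN$ repel one another: their joint density is proportional to
\[\prod_{1\le j<k\le N}|z_j-z_k|^2 .\]
Rains \cite{rains} discovered that taking powers removes this repulsion completely. For $m\ge N$, the eigenvalues of $H^m$ are independent and uniform on $\Sone$. More generally, each compact connected Lie group $L$ has an exponent $D$ such that, for Haar-distributed $H_L$ and $m\ge D$, the conjugacy class of $H_L^m$ is distributed as that of a uniform element of a maximal torus $T$.

Phillips \cite[Theorems 1.2 and 1.3]{phillips} showed that many other distributions are attracted to this one. In the statement, $U_T$ is an element of $T$ conjugate to $U$; the remaining notation is explained in Section~\ref{notation}.

\begin{theorem}[Phillips]\label{phillips}
Let $U$ be a random element of a compact connected Lie group $L$, and let $\phi$ be a unitary representation. If $\Law(U_T)\ll\mu_T$, then the eigenvalues of $\phi(U^m)$ converge in distribution to those of $\phi(H_L^D)$, and $U^m\Rightarrow\psi(U_{L/T},Y)$. If the density of $U_T$ is a Laurent polynomial of degree at most $M$ in each variable, the two eigenvalue distributions coincide for $m>M$.
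\end{theorem}

Two questions remain. Exactly which random elements have convergent powers? And how large must $m$ be, especially when the group is large? For instance, let $U\in\UN$ have density proportional to $\exp(gN\re\tr U)$ with $g>0$. Theorem~\ref{phillips} gives convergence for each fixed $N$, but no bound on the power required.

Much is known about the second question for Haar measure. Rains \cite{rains2} described the eigenvalues of $H^m$ for $m<N$. Duits and Johansson \cite{dj} proved a central limit theorem for traces of arbitrary powers of $H$. Total variation estimates for a single trace were obtained in \cite{cjl}, and Irfan \cite{irfan} recently found sharp asymptotics for a single trace and for the eigenvalues in a microscopic arc. For other distributions on $\UN$, the results we know that give the independence of the whole spectrum at a specified power require a polynomial density, as in Theorem~\ref{phillips} and \cite{hkpv}.

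In this paper we answer the first question for all distributions on all compact Lie groups. For the second, we prove a bound on every connected group, and we find the exact threshold for unitary matrix models. In the example above, the threshold is $(1+g)N$ for $g\le1$ and $2\sqrt g\,N$ for $g\ge1$.

\subsection{Background and notation}\label{notation}

Throughout, $L$ is a compact Lie group, $U$ is a random element of $L$, and $\phi:L\to\UN$ is a representation. Haar probability measure on a compact group $K$ is $\mu_K$, and $\mu=\mu_{\Sone}=dx/2\pi$. Convergence in distribution is written $\Rightarrow$. For eigenvalues, it refers to the unordered tuple.

Let $U^\infty$ be a random element that, given $U$, is Haar-distributed on the closed subgroup $\overline{\langle U\rangle}$ generated by $U$. Weyl's equidistribution theorem states that
\begin{equation}\label{weyl}
\frac1M\sum_{m=1}^M h(g^m)\longrightarrow\int h\,d\mu_{\overline{\langle g\rangle}}\qquad(g\in L,\ h\in C(L)),
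\end{equation}
which also shows that this conditional distribution is measurable in $U$. For a finite measure $\sigma$ on $\Sone$, put $\widehat\sigma(m)=\int z^m\,d\sigma$. The measure is \emph{Rajchman} if $\widehat\sigma(m)\to0$ as $m\to\infty$.

Now suppose that $L$ is connected and nontrivial; see \cite{hall} for the facts used here. Fix a maximal torus $T$ with Weyl group $\mathcal W$, and put $\psi(vT,t)=vtv^{-1}$. As in \cite{phillips}, a \emph{random preimage} of $U$ is a random pair $(U_{L/T},U_T)\in L/T\times T$ that $\psi$ maps to $U$ almost surely. We let $Y$ have distribution $\mu_T$ and be independent of this pair. Thus $\phi(Y)$ and $\phi(H_L^D)$ have the same eigenvalue distribution.

When $\Law(U)\ll\mu_L$, we write $f_m$ for the density of $U_T^m$ with respect to $\mu_T$, the preimage being chosen uniformly at random. This density is $\mathcal W$-invariant. For $L=\UN$ it is the joint density of the eigenvalues of $U^m$, listed in random order. The total variation distance between the eigenvalues of $\phi(U^m)$ and of $\phi(H_L^D)$ is at most $\frac12\|f_m-1\|_1\le\frac12\|f_m-1\|_2$.

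Fix an invariant inner product on the Lie algebra of $L$, with Laplacian $\Delta\ge0$. Let $\Lambda$ be the lattice of weights of $T$ and $\delta$ the half-sum of the positive roots. Set
\[c(\lambda)=|\lambda+\delta|^2-|\delta|^2,\qquad \kappa(m)=\min_{\nu\in\Lambda\setminus\{0\}}c(m\nu).\]
Note that $\kappa(m)/m^2$ tends to a positive constant. For dominant $\lambda\in\Lambda$, the irreducible character $\chi_\lambda$ satisfies $\Delta\chi_\lambda=c(\lambda)\chi_\lambda$. On $\UN$ we use the Hilbert--Schmidt inner product.

We call $U\in\UN$ \emph{determinantal} if its eigenvalues, in random order, have density $\frac1{N!}|\det(\varphi_j(z_k))_{j,k}|^2$ for some orthonormal $\varphi_1,\dots,\varphi_N\in L^2(\mu)$. In this case too, $f_m$ denotes the joint density of the eigenvalues of $U^m$. Finally, $(\zeta_k)_{k\in\mathbb Z}$ are independent standard complex Gaussians, so that $\E|\zeta_k|^{2n}=n!$, and $\Var X=\E|X-\E X|^2$.

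\subsection{Statement of main results}

Our first theorem, proved in Section~\ref{limits}, makes no assumption on the distribution of $U$.

\begin{theorem}\label{criterion}
Let $L$ be any compact Lie group, and let $Z_1,\dots,Z_N$ be the eigenvalues of $\phi(U)$, in any measurable order. The following are equivalent, with all limits taken as $m\to\infty$.
\begin{enumerate}[(a)]
\item The numbers $\E\exp(\re\tr\phi(U^m))$ converge.
\item The eigenvalues of $\phi(U^m)$ converge in distribution.
\item $\phi(U^m)$ converges in distribution.
\item For each $k\in\mathbb Z^N$, the restriction of $\Law(Z_1^{k_1}\cdots Z_N^{k_N})$ to $\Sone\setminus\{1\}$ is Rajchman.
\item $(U,\phi(U^m))\Rightarrow(U,\phi(U^\infty))$.
\end{enumerate}
If $L$ is connected and $(U_{L/T},U_T)$ is any random preimage, then the following are also equivalent to one another.
\begin{enumerate}
\item[(a$'$)] $\E\exp(\re\tr\phi(U^m))\to\E\exp(\re\tr\phi(Y))$.
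\item[(b$'$)] The eigenvalues of $\phi(U^m)$ converge in distribution to those of $\phi(H_L^D)$.
\item[(c$'$)] $\phi(U^m)\Rightarrow\phi(\psi(U_{L/T},Y))$.
\item[(d$'$)] $\Law(\chi(\phi(U_T)))$ is Rajchman for each nontrivial character $\chi$ of the torus $\phi(T)$.
\end{enumerate}
\end{theorem}

For faithful $\phi$, the two convergence statements of Theorem~\ref{phillips} are therefore equivalent, they hold exactly under (d$'$), and one numerical sequence detects them.

Section~\ref{rates} contains two bounds that hold at a given power $m$.

\begin{theorem}\label{casimir}
Let $L$ be connected and let $U$ have a density $f\in L^2(\mu_L)$. If $\kappa(m)>0$, then for every $s\ge0$,
\[\|f_m-1\|_2^2\ \le\sum_{\substack{\lambda\text{ dominant}\\ c(\lambda)\ge\kappa(m)}}|\E\chi_\lambda(U)|^2\ \le\ \kappa(m)^{-s}\,\|\Delta^{s/2}f\|_2^2 ,\]
where the last norm may be infinite. For $L=\UN$ and $m\ge N$, we have $\kappa(m)=m(m-N+1)$.
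\end{theorem}

This gives the rate $O(m^{-s})$ for densities with $s$ derivatives in $L^2$. It is of little use when the norms of $f$ are exponentially large in the dimension. For determinantal $U$, the means and variances of traces suffice instead.

\begin{theorem}\label{dpp}
Let $U\in\UN$ be determinantal, let $m\ge1$, and set
\[a=\frac1N\sum_{k\ne0}|\E\tr U^{mk}|^2,\qquad b=\sum_{k\ne0}\Big(1-\frac{\Var\tr U^{mk}}N\Big),\]
where all terms are nonnegative. If $b<1$, then
\[\|f_m-1\|_2^2\le\frac{e^{a/(1-b)}}{1-b}-1 .\]
\end{theorem}

For Haar measure on $\UN$ and $m\ge N$, either theorem gives $f_m=1$, which is the result of Rains.

In Section~\ref{models} we fix a real function $V$ on $\Sone$, viewed also as a function of the angle, and let $U_N\in\UN$ have density proportional to $\exp(-N\tr V(U))$. The \emph{equilibrium measure} $\mu_V$ is the probability measure $\sigma$ on $\Sone$ that minimizes
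\begin{equation}\label{energy}
\int V\,d\sigma-\iint\log|z-w|\,d\sigma(z)\,d\sigma(w).
\end{equation}
Both $U_N$ and $H=H_{\UN}$ are conjugation invariant, so the distance between their powers equals the distance between the corresponding eigenvalues:
\[d_N(m):=d_{\TV}(U_N^m,H^N)=\tfrac12\|f_m-1\|_1 .\]

\begin{theorem}\label{threshold}
Suppose that $V'$ is H\"older continuous of exponent $\alpha>1/2$. Then $\mu_V$ has a bounded density $\rho$ with respect to $\mu$, and for any sequence $m=m_N$ of positive integers,
\[d_N(m)\to0\quad\text{if and only if}\quad\liminf_{N\to\infty}\frac mN\ge\|\rho\|_\infty .\]
More precisely, the following hold.
\begin{enumerate}[(i)]
\item There is $C=C(V)$ such that $d_N(m)\le CN/m$ for all $N,m\ge1$.
\item Suppose that $m/N\to\tau\in(0,\infty)$, and put $s_k=\int\min(\rho,k\tau)\,d\mu$. Then
\begin{equation}\label{profile}
\bigg\|f_m-\prod_{k\ge1}\frac1{s_k}\exp\Big(-\frac{1-s_k}{s_k}\cdot\frac{|z_1^k+\dots+z_N^k|^2}N\Big)\bigg\|_2\longrightarrow0,
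\end{equation}
and $d_N(m)\to d_{\TV}\big((\sqrt{s_k}\,\zeta_k)_{k\ge1},(\zeta_k)_{k\ge1}\big)$.
\item If $m/N\to0$, then $d_N(m)\to1$.
\end{enumerate}
\end{theorem}

Since $s_k=1$ exactly when $k\tau\ge\|\rho\|_\infty$, the product in \eqref{profile} is finite. Thus finitely many traces account for all the dependence that remains among the $N$ eigenvalues. If $\frac12\|\rho\|_\infty\le\tau<\|\rho\|_\infty$, only one trace appears, and the limiting distance is $(1-s_1)s_1^{s_1/(1-s_1)}$. For example, $d_{\TV}(H^{\lfloor N/2\rfloor},H^N)\to1/4$. The function $t\mapsto\int\min(\rho,t)\,d\mu$ is the familiar spectral form factor; compare \cite{bh} for the Gaussian ensemble.

Section~\ref{hypotheses} gives examples, including one showing that Theorem~\ref{threshold} is false for $\alpha=1/2$.

\section{Limiting distributions of eigenvalues and group elements}\label{limits}

The proof of Theorem~\ref{criterion} uses positivity to pass from one Fourier transform to many. The following lemma is a form of the classical fact that the Rajchman property passes to absolutely continuous measures \cite{lyons}. Its counterpart for powers of a unitary operator is discussed in \cite{jjks}.

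\begin{lemma}\label{band}
Let $\sigma$ be a finite positive measure on $\Sone$. Then $\widehat\sigma(m)$ converges if and only if the restriction of $\sigma$ to $\Sone\setminus\{1\}$ is Rajchman. In that case $\widehat{\sigma'}(m)\to\sigma'(\{1\})$ for every complex measure $\sigma'\ll\sigma$.
\end{lemma}

\begin{proof}
The Ces\`aro means of $\widehat\sigma(m)$ tend to $\sigma(\{1\})$ by dominated convergence. This is therefore the only possible limit, which proves the first claim. If the limit exists, then $\int z^mg\,d\sigma\to\int_{\{1\}}g\,d\sigma$ for $g=z^j$, $j\in\mathbb Z$. Both sides are functionals of $g\in L^1(\sigma)$ of norm at most $1$, and trigonometric polynomials are dense in $L^1(\sigma)$. So the convergence holds for all $g\in L^1(\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{criterion}]
The implications (e)$\Rightarrow$(c)$\Rightarrow$(b)$\Rightarrow$(a) are immediate. Write $z^k=z_1^{k_1}\cdots z_N^{k_N}$. Expanding $\prod_je^{z_j/2}e^{\bar z_j/2}$ shows that, on $(\Sone)^N$,
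\[\exp\big(\re(z_1+\dots+z_N)\big)=\sum_{k\in\mathbb Z^N}c_kz^k,\qquad c_k>0,\quad\sum_kc_k=e^N .\]
Consequently
\begin{equation}\label{onemeasure}
\E\exp(\re\tr\phi(U^m))=\widehat\sigma(m),\qquad\text{where }\sigma=\sum_kc_k\Law(Z^k).
\end{equation}
Each $\Law(Z^k)$ is absolutely continuous with respect to $\sigma$, so Lemma~\ref{band} gives (a)$\Rightarrow$(d).

Assume (d). For a bounded random variable $\xi$, the measure $B\mapsto\E[\xi\mathbf 1_{Z^k\in B}]$ is absolutely continuous with respect to $\Law(Z^k)$. Hence $\E[\xi(Z^k)^m]$ converges. Let $\Pi_j$ be the orthogonal projection onto $\ker(\phi(U)-Z_j)$, divided by its rank. It is measurable, since the projection is the Ces\`aro limit of $(\overline{Z_j}\phi(U))^m$, and
\[\phi(U^m)=\sum_{j=1}^NZ_j^m\,\Pi_j .\]
Let $h_1\in C(L)$, and let $h_2$ be a polynomial in the matrix entries and their conjugates. Then $h_1(U)h_2(\phi(U^m))$ is a finite sum of terms $\xi_k(Z^k)^m$, where the $\xi_k$ are bounded and do not depend on $m$. Its expectation therefore converges. The limit equals the Ces\`aro limit, which is $\E[h_1(U)h_2(\phi(U^\infty))]$ by \eqref{weyl} and dominated convergence. The Stone--Weierstrass theorem now gives (e).

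Let $L$ be connected. Again (c$'$)$\Rightarrow$(b$'$)$\Rightarrow$(a$'$) is immediate. Choose a basis in which $\phi(T)$ is diagonal, and take $Z_1,\dots,Z_N$ to be the diagonal entries of $\phi(U_T)$. Every character of $\phi(T)$ is the restriction of a monomial $z^k$. Let $\mathcal K$ be the set of $k$ for which this restriction is trivial. Under (a$'$), Lemma~\ref{band} and \eqref{onemeasure} give
\[\sum_kc_k\,\mathbb P(Z^k=1)=\E\exp(\re\tr\phi(Y))=\sum_{k\in\mathcal K}c_k .\]
Thus $\mathbb P(Z^k=1)=0$ for $k\notin\mathcal K$. Together with (d), this is (d$'$).

Finally assume (d$'$). Then (d) holds, and hence so does (e). By Lemma~\ref{band}, almost surely no nontrivial character of $\phi(T)$ equals $1$ at $\phi(U_T)$. So $\phi(U_T)$ generates a dense subgroup of $\phi(T)$, and $\overline{\langle\phi(U)\rangle}=\phi(vTv^{-1})$, where $U_{L/T}=vT$. It follows that $\phi(U^\infty)$ is distributed as $\phi(\psi(U_{L/T},Y))$, which proves (c$'$).
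\end{proof}

\begin{corollary}
On a compact Lie group $L$, the distributions that occur as $\lim_m\Law(U^m)$ are exactly the mixtures of Haar measures of tori in $L$, the trivial torus included.
\end{corollary}

\begin{proof}
Such a mixture is preserved by every power map, so it occurs. Conversely, suppose that $U^m$ converges in distribution, and apply Theorem~\ref{criterion} with $\phi$ faithful. The limit is $\Law(U^\infty)$. Evaluation at $U$ identifies the character group of $\overline{\langle U\rangle}$ with $\{Z^k:k\in\mathbb Z^N\}$. Lemma~\ref{band}, applied to point masses, shows that $\Law(Z^k)$ has no atoms other than $1$. So this group is almost surely torsion free, and $\overline{\langle U\rangle}$ is a torus.
\end{proof}

\section{Rates of convergence of eigenvalues}\label{rates}

We estimate $f_m$ in two ways, first with irreducible characters and then with Gaussian determinants. Section~\ref{asymptotic} refines the second estimate to an asymptotic formula.

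\subsection{Character theory approach}

The point is that composing a class function with a high power map produces only high frequencies, apart from the constant term.

\begin{proof}[Proof of Theorem~\ref{casimir}]
Let $h=\sum_\nu h_\nu e^\nu$ be a $\mathcal W$-invariant trigonometric polynomial on $T$, extended to a class function on $L$. Put $\mathcal A_\xi=\sum_{w\in\mathcal W}\operatorname{sgn}(w)e^{w\xi}$, a function on the Lie algebra of $T$. By invariance of $h$,
\[\mathcal A_\delta\sum_\nu h_\nu e^{m\nu}=\sum_\nu h_\nu\,\mathcal A_{m\nu+\delta}.\]
By the Weyl character formula, $\mathcal A_{m\nu+\delta}/\mathcal A_\delta$ is either $0$ or $\pm\chi_\lambda$, where $\lambda+\delta$ lies in the $\mathcal W$-orbit of $m\nu+\delta$. In the second case $c(\lambda)=c(m\nu)$. Hence there is a finite expansion
\[h(g^m)=h_0+\sum_{c(\lambda)\ge\kappa(m)}u_\lambda\chi_\lambda(g).\]
Since $\kappa(m)>0$, the sum omits the trivial character, so $\int h(g^m)\,d\mu_L(g)=\int h\,d\mu_T$. Applying this identity to $|h-h_0|^2$ gives $\sum|u_\lambda|^2=\|h-h_0\|_2^2\le\|h\|_2^2$. Therefore
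\[\Big|\int h\,(f_m-1)\,d\mu_T\Big|^2=\Big|\sum u_\lambda\,\E\chi_\lambda(U)\Big|^2\le\|h\|_2^2\sum_{c(\lambda)\ge\kappa(m)}|\E\chi_\lambda(U)|^2 .\]
As $f_m$ is $\mathcal W$-invariant, the first inequality follows by taking the supremum over $h$. The second is Bessel's inequality for $\Delta^{s/2}f$.

For $\UN$ we have $\Lambda=\mathbb Z^N$ and $\delta_j=\frac{N+1}2-j$. If $m\ge N$ and $\nu\ne0$, then
\[c(m\nu)\ge m^2|\nu|^2-m(N-1)\sum_j|\nu_j|\ge m(m-N+1)|\nu|^2\ge m(m-N+1),\]
with equality for $\nu=(0,\dots,0,1)$.
\end{proof}

\subsection{Determinantal approach}\label{determinantal}

Let $U$ be determinantal, with eigenvalues $Z_1,\dots,Z_N$ in random order. Let $P$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal H=\operatorname{span}(\varphi_1,\dots,\varphi_N)$. We identify a bounded function $g$ with its multiplication operator, and regard $PgP$ as an operator on $\mathcal H$. Andr\'eief's identity reads
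\begin{equation}\label{andreief}
\E\prod_{j=1}^Ng(Z_j)=\det(PgP).
\end{equation}
For nonzero integers $j$ and $k$, define
\[M_k=Pz^{mk}P,\qquad\Gamma_{jk}=\frac1N\tr(M_j^*M_k).\]
The matrix $\Gamma$ is positive semidefinite. The usual formulas for linear statistics, obtained by differentiating \eqref{andreief}, give $\E\tr U^{mk}=\tr M_k$ and $\Var\tr U^{mk}=N-\|M_k\|_{\HS}^2$. Thus
\begin{equation}\label{ab}
a=\frac1N\sum_{k\ne0}|\tr M_k|^2,\qquad b=\tr\Gamma .
\end{equation}
When $b<\infty$, the Gaussian series $G=\sum_{k\ne0}\zeta_kM_k$ converges in every $L^p$, $p<\infty$.

\begin{lemma}\label{wick}
If $b<\infty$, then $\|f_m\|_2^2=\frac1{N!}\,\E|\det(\zeta_0I+G)|^2$.
\end{lemma}

\begin{proof}
Let $G_r$ be the part of $G$ with $|k|\le r$, and for $k\in\mathbb Z^N$ put $u_k=\E\prod_jZ_j^{mk_j}$. For fixed $\zeta$, apply \eqref{andreief} to $g=\sum_{|k|\le r}\zeta_kz^{mk}$ to get
\[\det(\zeta_0I+G_r)=\sum_{k\in\{-r,\dots,r\}^N}u_k\,\zeta_{k_1}\cdots\zeta_{k_N}.\]
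Distinct monomials $\prod_i\zeta_i^{n_i}$ are orthogonal, with squared norms $\prod_in_i!$. Each arises from $N!/\prod_in_i!$ tuples $k$, all having the same coefficient. Hence $\E|\det(\zeta_0I+G_r)|^2=N!\sum_k|u_k|^2$, with the same range of summation. Let $r\to\infty$ and use Parseval's identity.
\end{proof}

The next lemma is a matrix analogue of the permanent bound that Han and Niles-Weed \cite{hnw} used to compare permutation mixtures with product measures. Its proof is modeled on their Gaussian argument.

\begin{lemma}\label{gauss}
Let $(M_k)_{k\ne0}$ be any $N\times N$ matrices with $\sum\|M_k\|_{\HS}^2<\infty$. Define $\Gamma$ and $G$ as above, and $a$ by \eqref{ab}. If the operator norm of $\Gamma$ satisfies $\|\Gamma\|<1$, then
\[\frac1{N!}\,\E|\det(\zeta_0I+G)|^2\le\frac{\exp\big(a/(1-\|\Gamma\|)\big)}{\det(1-\Gamma)} .\]
\end{lemma}

\begin{proof}
The finite sections of $\Gamma$ converge to it in trace norm, so it suffices to treat finitely many $M_k$. The arithmetic--geometric mean inequality for the squared singular values gives
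\[|\det(\zeta_0I+G)|^2\le\Big(\frac1N\|\zeta_0I+G\|_{\HS}^2\Big)^N .\]
The quantity in parentheses is a Hermitian form in $\zeta=(\zeta_0,\zeta')$ with matrix
\[\begin{pmatrix}1&v^*\\ v&\Gamma\end{pmatrix},\qquad|v|^2=\frac aN .\]
Let $\gamma_0\ge\gamma_1\ge\dots\ge0$ be its eigenvalues. Clearly $\gamma_0\ge1$. The inequality
\[2|\zeta_0||v||\zeta'|\le\frac{|v|^2|\zeta_0|^2}{1-\|\Gamma\|}+(1-\|\Gamma\|)|\zeta'|^2\]
shows that $\gamma_0\le1+|v|^2/(1-\|\Gamma\|)$. By interlacing, $\gamma_i$ is at most the $i$th largest eigenvalue of $\Gamma$ for $i\ge1$. Since the distribution of $\zeta$ is unitarily invariant, the left side of the lemma is at most
\[\frac1{N!}\,\E\Big(\sum_i\gamma_i|\zeta_i|^2\Big)^N=\sum_{n_0+n_1+\dots=N}\ \prod_i\gamma_i^{n_i}\le\gamma_0^N\prod_{i\ge1}\frac1{1-\gamma_i}.\]
The bounds on the $\gamma_i$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dpp}]
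We have $\|f_m-1\|_2^2=\|f_m\|_2^2-1$. Combine Lemmas~\ref{wick} and~\ref{gauss} with $\|\Gamma\|\le b$ and $\det(1-\Gamma)\ge1-b$.
\end{proof}

\subsection{Asymptotics of the density}\label{asymptotic}

If $\Gamma$ has a diagonal limit, the same ideas determine $f_m$ up to a small error in $L^2$.

\begin{theorem}\label{abstractprofile}
For each $N$, let a determinantal $U\in\UN$ and a power $m$ be given. Let $\beta_1,\beta_2,\ldots\in[0,1)$, with $\beta_k=0$ for $k>k_0$. Suppose that, as $N\to\infty$,
\[a\to0,\qquad\Gamma_{jk}\to\beta_{|k|}\mathbf 1_{j=k},\qquad\Gamma_{kk}\le C/k^2,\]
where $C$ does not depend on $N$ or $k$. Then \eqref{profile} holds with $s_k=1-\beta_k$, and $\frac12\|f_m-1\|_1\to d_{\TV}\big((\sqrt{s_k}\,\zeta_k)_{k\ge1},(\zeta_k)_{k\ge1}\big)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the traces.} Let $h=\sum_{0<|k|\le k_0}h_kz^{mk}$, with fixed coefficients satisfying $h_{-k}=\overline{h_k}$. The operator $P(e^{ih/\sqrt N}-1)P$ has norm $O(N^{-1/2})$. Expanding the logarithm of the determinant in \eqref{andreief}, we find
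\[\log\E e^{i\sum_jh(Z_j)/\sqrt N}=\frac{i\tr(PhP)}{\sqrt N}-\frac{\tr(Ph^2P)}{2N}+\frac{\tr\big((PhP)^2\big)}{2N}+O(N^{-1/2}).\]
Since $\tr M_k=o(\sqrt N)$, this tends to $-\frac12\sum_k(1-\beta_{|k|})|h_k|^2$. Therefore
\begin{equation}\label{clt}
\big(N^{-1/2}\tr U^{mk}\big)_{1\le k\le k_0}\Rightarrow(\sqrt{s_k}\,\zeta_k)_{1\le k\le k_0}.
\end{equation}

\emph{Step 2: the norm of $f_m$.} Put $X=G/\sqrt N$, and write $\det(I+uX)=\sum_de_d(X)u^d$. Integrating out $\zeta_0$ gives, for $t>0$,
\[\frac1{N!}\,\E|\det(\zeta_0I+tG)|^2=\sum_{d=0}^Nt^{2d}w_d,\qquad w_d=\frac{(N-d)!\,N^d}{N!}\,\E|e_d(X)|^2 .\]
In particular, $\|f_m\|_2^2=\sum_dw_d$. Since $|\Gamma_{jk}|\le C/|jk|$, the matrix $\Gamma$ converges to its diagonal limit in Hilbert--Schmidt norm, and $\tr\Gamma$ is bounded. Fix $t>1$ with $t^2\max_k\beta_k<1$. Lemma~\ref{gauss}, applied to the matrices $tM_k$, shows that $w_d\le C't^{-2d}$ for all large $N$ and all $d$. We may therefore find the limit of $\sum_dw_d$ term by term.

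We have $\E|\tr X|^2=a\to0$. The Hilbert--Schmidt convergence of $\Gamma$ and the relation $M_j^*=M_{-j}$ give
\[\tr X^2=\sum_{j,k}\Gamma_{-j,k}\,\zeta_j\zeta_k\longrightarrow2\Xi\quad\text{in }L^2,\qquad\Xi=\sum_{k\ge1}\beta_k\zeta_k\zeta_{-k}.\]
For each $r$, the terms of $X$ with $|k|\le r$ have total operator norm at most $N^{-1/2}\sum_{|k|\le r}|\zeta_k|$. The remainder has expected squared Hilbert--Schmidt norm at most $2C/r$. Hence $\|X\|\to0$ in probability. As $X$ is Gaussian and $\E\|X\|_{\HS}^2=b$, every moment of $\|X\|_{\HS}$ is bounded in $N$, and the same is true of $|\tr X|$. For $j\ge2$ we have $|\tr X^j|\le\|X\|^{j-2}\|X\|_{\HS}^2$. So every $\tr X^j$ has bounded moments of all orders, and $\tr X^j\to0$ in probability for $j\ge3$.

The formal identity $\sum_de_d(X)u^d=\exp\big(\sum_j(-1)^{j-1}u^j\tr X^j/j\big)$ expresses $e_d(X)$ as a polynomial in these traces that does not depend on $N$. It follows that $e_d(X)$ converges in $L^2$ to the coefficient of $u^d$ in $\exp(-u^2\Xi)$. The terms $\prod_k(\beta_k\zeta_k\zeta_{-k})^{n_k}/n_k!$ of this exponential are orthogonal, with squared norms $\prod_k\beta_k^{2n_k}$. Thus
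\begin{equation}\label{norm}
\|f_m\|_2^2\longrightarrow\Theta:=\prod_{k\ge1}\frac1{1-\beta_k^2}.
\end{equation}

\emph{Step 3: comparison.} The bounded continuous function
\[F(\xi)=\prod_{k=1}^{k_0}\frac1{s_k}\exp\Big(-\frac{1-s_k}{s_k}|\xi_k|^2\Big)\]
is the density of the distribution of $(\sqrt{s_k}\,\zeta_k)_k$ relative to that of $(\zeta_k)_k$. Direct integration gives $\E F(\zeta)^2=\prod_k(s_k(2-s_k))^{-1}=\Theta$. Let $F_N$ be the product in \eqref{profile}, that is, $F$ evaluated at $\xi_k=N^{-1/2}\sum_jz_j^k$. The central limit theorem for independent uniform points gives $\int F_N^2\,d\mu^{\otimes N}\to\Theta$. By \eqref{clt},
\[\int f_mF_N\,d\mu^{\otimes N}\to\E F\big((\sqrt{s_k}\,\zeta_k)_k\big)=\E F(\zeta)^2=\Theta.\]
With \eqref{norm}, we obtain $\|f_m-F_N\|_2^2\to\Theta-2\Theta+\Theta=0$. The same central limit theorem gives $\|F_N-1\|_1\to\E|F(\zeta)-1|$, which proves the last claim.
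\end{proof}

\section{Powers of large unitary matrices}\label{models}

We now verify the hypotheses of Section~\ref{rates} for the matrices $U_N$ of Theorem~\ref{threshold}. We may assume that $\frac12<\alpha<1$. Constants $C$ depend only on $V$. By the Weyl integration formula, $U_N$ is determinantal with
\[\mathcal H=\operatorname{span}\{e^{-NV(x)/2}e^{ijx}:0\le j<N\}.\]
We use the following consequence of the large deviation theorem of Hiai and Petz \cite{hp}. For continuous $V$, the functional \eqref{energy} has a unique minimizer $\mu_V$, and the empirical eigenvalue measure of $U_N$ converges weakly to $\mu_V$ in probability. Since $\mu_V$ has finite logarithmic energy, it has no atoms. The facts we need on conjugate functions and trigonometric approximation are in \cite{zygmund}.

\subsection{Bounds at high frequencies}

Let $A=-i\frac d{dx}-\frac{N-1}2$, which is symmetric on periodic $C^1$ functions.

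\begin{lemma}\label{apriori}
We have
\begin{equation}\label{kinetic}
\|AP\|_{\HS}^2=\frac{N(N^2-1)}{12}+\frac{N^2}4\,\E\tr\big(V'(U_N)^2\big).
\end{equation}
Moreover, for all $N,m\ge1$ and $k\ne0$,
\begin{equation}\label{tails}
\Gamma_{kk}\le\frac{CN^2}{m^2k^2},\qquad a\le CN^{1-2\alpha}\,\frac{N^2}{m^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $W=NV'/2$. The spanning functions of $\mathcal H$ are eigenvectors of $B=A-iW$, with eigenvalues $j-\frac{N-1}2$. So $B$ preserves $\mathcal H$, and the trace of $B^2$ on $\mathcal H$ is $N(N^2-1)/12$. For $\varphi\in\mathcal H$,
\[\re\langle B^2\varphi,\varphi\rangle=\re\langle(A-iW)\varphi,(A+iW)\varphi\rangle=\|A\varphi\|_2^2-\|W\varphi\|_2^2 .\]
Summing over an orthonormal basis proves \eqref{kinetic}.

Let $q=mk$. From $Az^q-z^qA=qz^q$ we get
\begin{equation}\label{commutator}
qM_k=(AP)^*z^qP-Pz^qAP .
\end{equation}
Thus $q^2\|M_k\|_{\HS}^2\le4\|AP\|_{\HS}^2\le CN^3$, which is the first bound in \eqref{tails}.

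Since $B$ preserves $\mathcal H$, we have $AP=PAP+R$ with $R=i(1-P)WP$. In \eqref{commutator}, the operator $PAP$ contributes a commutator, whose trace is zero. Therefore
\[|q|\,|\tr M_k|\le2\|R\|_{\mathrm{tr}}=N\|(1-P)V'P\|_{\mathrm{tr}},\]
where $\|\cdot\|_{\mathrm{tr}}$ is the trace norm. By Jackson's theorem, for each $l\ge0$ there is a trigonometric polynomial $g$ of degree at most $l$ with $\|V'-g\|_\infty\le C(l+1)^{-\alpha}$. The space $\mathcal H+g\mathcal H$ has dimension at most $N+2l$, so $(1-P)gP$ has rank at most $2l$. Hence the $(2l+1)$th singular value of $(1-P)V'P$ is at most $C(l+1)^{-\alpha}$. This operator has rank at most $N$, so its trace norm is at most $CN^{1-\alpha}$. We conclude that $|\tr M_k|\le CN^{2-\alpha}/|mk|$, and \eqref{ab} gives the bound on $a$.
\end{proof}

\subsection{The kernel at the microscopic scale}

To find the limit of $\Gamma$, we need convergence to the sine kernel in an averaged sense. Locally uniform convergence in the bulk, and the formula for $\rho$ that appears below, were proved by Poplavskyi \cite{pop} for even potentials that are globally $C^2$ and locally $C^3$. We include a proof of the averaged statement because our potentials are rougher. It uses Neumann bracketing, as in Thomas--Fermi theory \cite{ls}: the quantity \eqref{kinetic} turns out to be asymptotically as small as the density $\rho$ allows, and this determines $P$ to leading order.

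Let $P_0$ be the projection onto $e^{-i(N-1)x/2}\mathcal H$ in $L^2([0,2\pi),\mu)$. For an operator $K$ on this space with kernel $K(x,y)$, extended by zero outside $[0,2\pi)^2$, put
\[K^\sharp(x,u)=\frac1NK\Big(x,x+\frac uN\Big),\qquad(x,u)\in\Omega=[0,2\pi)\times\mathbb R.\]
We give $\Omega$ the measure $dx\,du/4\pi^2$, so that $\|K^\sharp\|_2^2=\|K\|_{\HS}^2/N$. For $r\ge0$, let
\[S_r(u)=\frac{\sin(ru/2)}{u/2}=\int_{-r/2}^{r/2}e^{i\xi u}\,d\xi .\]
Plancherel's theorem gives
\begin{equation}\label{plancherel}
\int S_r(u)^2e^{itu}\,\frac{du}{2\pi}=(r-|t|)_+,\qquad\int(S_r-S_{r'})^2\,\frac{du}{2\pi}=|r-r'|.
\end{equation}

\begin{lemma}\label{sine}
The measure $\mu_V$ has a bounded density $\rho$ with respect to $\mu$, and $P_0^\sharp(x,u)\to S_{\rho(x)}(u)$ in $L^2(\Omega)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a lower bound for \eqref{kinetic}.} Fix $J$, and divide $[0,2\pi)$ into intervals $I_j=[x_j,x_j+2\pi/J)$, $1\le j\le J$. Put $r_j=J\mu_V(I_j)$ and $\rho_J=\sum_jr_j\mathbf 1_{I_j}$. The functions
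\[v_{j0}=\sqrt J\,\mathbf 1_{I_j},\qquad v_{jl}=\sqrt{2J}\cos\big(lJ(x-x_j)/2\big)\mathbf 1_{I_j}\quad(l\ge1)\]
form an orthonormal basis. For $\varphi\in C^1[0,2\pi]$, expanding $\varphi'$ in the corresponding sines and integrating by parts gives $\|\varphi'\|_2^2=\sum_{j,l}(lJ/2)^2|\langle\varphi,v_{jl}\rangle|^2$.

Set $n_{jl}=\|P_0v_{jl}\|_2^2\in[0,1]$ and $t_l=lJ/N$. The sum $\sum_ln_{jl}$ is the expected number of eigenangles in $I_j$. By the theorem of Hiai and Petz and \eqref{kinetic}, as $N\to\infty$,
\[\frac1N\sum_ln_{jl}\to\frac{r_j}J,\qquad\frac1N\sum_{j,l}t_l^2n_{jl}=\frac4{N^3}\|AP\|_{\HS}^2\to\mathcal E:=\frac13+\int(V')^2\,d\mu_V .\]
Let $n_{jl}^\circ=\mathbf 1_{t_l<r_j}$. Then $\frac1N\sum_ln_{jl}^\circ\to r_j/J$ and $\frac1N\sum_lt_l^2n_{jl}^\circ\to r_j^3/(3J)$. Every product $(t_l^2-r_j^2)(n_{jl}-n_{jl}^\circ)$ is nonnegative, so
\begin{equation}\label{bathtub}
\frac1N\sum_{j,l}|t_l^2-r_j^2|\,|n_{jl}-n_{jl}^\circ|\longrightarrow\varepsilon_J:=\mathcal E-\frac13\int\rho_J^3\,d\mu .
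\end{equation}
In particular $\varepsilon_J\ge0$, and the $\rho_J$ are bounded in $L^3$. Since $\rho_J\,d\mu\to d\mu_V$ weakly, $\mu_V$ has a density $\rho\in L^3$. The $\rho_J$ are the local averages of $\rho$, so they converge to it in $L^3$.

\emph{Step 2: the equilibrium density.} Vary $\mu_V$ in \eqref{energy} by factors $1+\epsilon h$, with $h$ bounded and $\int h\,d\mu_V=0$. This shows that
\[V(x)-2\int\log|e^{ix}-e^{iy}|\,\rho(y)\,d\mu(y)\]
is constant almost everywhere on $\{\rho>0\}$. This function is absolutely continuous with derivative $V'-\widetilde\rho$, where
\[\widetilde\rho(x)=\mathrm{p.v.}\!\int\cot\frac{x-y}2\,\rho(y)\,d\mu(y)\]
is the conjugate function, which lies in $L^3$ by the theorem of M.~Riesz. The derivative of an absolutely continuous function vanishes almost everywhere on a level set. Hence $\widetilde\rho=V'$ almost everywhere on $\{\rho>0\}$.

The function $\rho+i\widetilde\rho$ belongs to the Hardy space $H^3$ and has mean $1$, so its square and cube lie in $H^{3/2}$ and $H^1$ and also have mean $1$. The real part of the cube gives $\int\rho^3\,d\mu-3\int\rho\,\widetilde\rho^{\,2}\,d\mu=1$. Thus $\mathcal E=\frac13\int\rho^3\,d\mu$, and
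\begin{equation}\label{saturation}
\varepsilon_J\to0\qquad\text{as }J\to\infty.
\end{equation}
The square has imaginary part $2\rho V'$, so its real part is $\rho^2-\widetilde\rho^{\,2}=1-2\,\widetilde{\rho V'}$. Almost everywhere on $\{\rho>0\}$, this can be rewritten as
\[\rho(x)^2=1-V'(x)^2+2\int\big(V'(x)-V'(y)\big)\cot\frac{x-y}2\,\rho(y)\,d\mu(y).\]
The kernel here is $O(|e^{ix}-e^{iy}|^{\alpha-1})$, which lies in $L^{3/2}$. By H\"older's inequality, $\rho$ is bounded.

\emph{Step 3: comparison of projections.} Let $Q$ be the projection onto the span of those $v_{jl}$ with $n_{jl}^\circ=1$. Then
\[\|P_0-Q\|_{\HS}^2=\tr P_0+\tr Q-2\tr(P_0Q)=\sum_{j,l}|n_{jl}-n_{jl}^\circ| .\]
Given $\eta>0$, at most $2\eta N+J$ pairs $(j,l)$ have $|t_l-r_j|\le\eta$. All other pairs have $|t_l^2-r_j^2|\ge\eta^2$. By \eqref{bathtub},
\[\limsup_N\|P_0^\sharp-Q^\sharp\|_2^2\le2\eta+\varepsilon_J/\eta^2 .\]
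Fix $u$, and fix $x$ in the interior of $I_j$. For large $N$,
\[Q^\sharp(x,u)=\frac JN\sum_{l:\,t_l<r_j}\Big[\cos\frac{t_lu}2+\cos\Big(lJ\Big(x-x_j+\frac u{2N}\Big)\Big)\Big]+O\Big(\frac JN\Big).\]
The first terms form a Riemann sum converging to $S_{r_j}(u)$. The second terms have bounded sum, because $0<J(x-x_j)<2\pi$. So $Q^\sharp\to S_{\rho_J}$ almost everywhere. Also $\|Q^\sharp\|_2^2=\tr Q/N\to1=\|S_{\rho_J}\|_2^2$, so the convergence holds in $L^2(\Omega)$. Using \eqref{plancherel}, we arrive at
\[\limsup_N\|P_0^\sharp-S_\rho\|_2\le(2\eta+\varepsilon_J/\eta^2)^{1/2}+\|\rho_J-\rho\|_1^{1/2}.\]
Let $J\to\infty$, using \eqref{saturation}, and then let $\eta\to0$.
\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Theorem~\ref{threshold}]
By \eqref{tails}, both $a$ and $b$ are at most $CN^2/m^2$. Theorem~\ref{dpp} gives (i) when $m/N$ exceeds a large constant. For the other $m$, it follows from $d_N(m)\le1$.

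Suppose that $m/N\to\tau\in[0,\infty)$. The kernels of $P$ and $P_0$ have the same modulus, so
\begin{align*}
\Gamma_{jk}&=\frac1N\iint|P_0(x,y)|^2e^{-ijmx}e^{ikmy}\,d\mu(x)\,d\mu(y)\\
&=\int_\Omega|P_0^\sharp(x,u)|^2\,e^{i(k-j)mx}\,e^{ikmu/N}\,\frac{dx\,du}{4\pi^2}.
\end{align*}
By Lemma~\ref{sine}, $|P_0^\sharp|^2\to S_\rho^2$ in $L^1(\Omega)$. Dominated convergence and \eqref{plancherel} give
\[\Gamma_{kk}\to\beta_{|k|},\qquad\beta_k=\int(\rho-k\tau)_+\,d\mu .\]

If $\tau>0$, then $m\to\infty$, and the Riemann--Lebesgue lemma gives $\Gamma_{jk}\to0$ for $j\ne k$. We have $\beta_k=1-s_k<1$, and $\beta_k=0$ once $k\tau\ge\|\rho\|_\infty$. Since $\alpha>1/2$, the bounds \eqref{tails} supply the remaining hypotheses of Theorem~\ref{abstractprofile}. This proves (ii).

If $\tau=0$, then $\Var(N^{-1/2}\tr U_N^m)=1-\Gamma_{11}\to0$. So for any $\eta>0$, with probability tending to $1$, this normalized trace lies within $\eta$ of its mean. On the other hand $N^{-1/2}\tr H^N\Rightarrow\zeta_1$, so the probability that it lies in a disc of radius $\eta$ is at most $\eta^2+o(1)$, uniformly in the center. This proves (iii).

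The limit in (ii) is zero exactly when $s_1=1$, that is, when $\tau\ge\|\rho\|_\infty$. The stated equivalence follows from (i)--(iii) by passing to subsequences along which $m/N$ converges in $[0,\infty]$.
\end{proof}

\begin{example}
Let $V(x)=-g\cos x$ with $g\ge0$. The equilibrium density was computed by Gross and Witten \cite{gw}. For $|x|\le\pi$,
\[\rho(x)=\begin{cases}1+g\cos x,&g\le1,\\[2pt]2g\cos\frac x2\,\big(g^{-1}-\sin^2\frac x2\big)_+^{1/2},&g\ge1.\end{cases}\]
Its maximum is $1+g$ in the first case and $2\sqrt g$ in the second. These are the thresholds quoted in the introduction.
\end{example}

\section{Regarding the hypotheses}\label{hypotheses}

We close with three examples. The first shows that Theorem~\ref{criterion} covers natural distributions excluded from Theorem~\ref{phillips}.

\begin{example}
Let $\gamma:\mathbb R\to\UN$ be real analytic with $\gamma(0)=I$, and let $U=\gamma(\xi)$, where $\xi$ is a real random variable with a density. By Rellich's theorem for normal matrices \cite[Chapter II]{kato}, the eigenvalues of $\gamma(t)$ can be written as $e^{i\theta_j(t)}$, with $\theta_j$ real analytic and $\theta_j(0)=0$. Each integer combination $\sum_jk_j\theta_j$ either vanishes identically or has only isolated critical points. Accordingly, $Z^k$ either equals $1$ or has a density. So (d) holds, and $U^m\Rightarrow U^\infty$ for every such curve.

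If the $\theta_j$ are linearly independent over $\mathbb Q$, then (d$'$) holds, and the eigenvalues of $U^m$ become independent and uniform. Yet for $N\ge2$ the distribution of $U_T$ is carried by finitely many curves, and is singular with respect to $\mu_T$.
\end{example}

Next, the cutoff $\kappa(m)$ in Theorem~\ref{casimir} cannot be raised on $\UN$.

\begin{example}
Let $m\ge N$ and $\lambda=(m-N+1,1,\dots,1)$, so that $c(\lambda)=m(m-N+1)$. For small $\epsilon>0$, let $U$ have density $1+\epsilon(\chi_\lambda+\overline{\chi_\lambda})$. Then $\E\chi_\nu(U)=0$ whenever $c(\nu)>\kappa(m)$. The expansion in the proof of Theorem~\ref{casimir}, applied to $h=z_1+\dots+z_N$, contains $\chi_\lambda$ with coefficient $(-1)^{N-1}$ and does not contain $\overline{\chi_\lambda}$. Thus $\E\tr U^m=(-1)^{N-1}\epsilon$, and $f_m\ne1$.
\end{example}

Lastly, the condition $\alpha>1/2$ in Theorem~\ref{threshold} cannot be weakened to $\alpha\ge1/2$.

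\begin{example}
We will choose even integers $q_j=2N_j$ with $q_1\ge16$ and $q_{j+1}\ge q_j^2$, and set
\[V(x)=\sum_{j\ge1}q_j^{-3/2}\cos q_jx,\qquad\rho(x)=1-\sum_{j\ge1}q_j^{-1/2}\cos q_jx .\]
Since the series is lacunary, $V'$ is H\"older continuous of exponent $1/2$. We have $\frac12\le\rho\le\frac32$, and comparing Fourier series shows that $V(x)=2\int\log|e^{ix}-e^{iy}|\,\rho(y)\,d\mu(y)$ for all $x$. By convexity of \eqref{energy}, $\rho$ is the equilibrium density. The same argument shows that the equilibrium density of each partial sum $V_j$ is at most $3/2$.

Theorem~\ref{threshold} applies to the smooth potential $V_{j-1}$, where $V_0=0$. So we may choose $N_j$ inductively so large that $d_{N_j}(2N_j)\le1/j$ for the potential $V_{j-1}$. Under these potentials,
\[R_j=N_j^{-1/2}\re\tr U_{N_j}^{2N_j}\]
converges in distribution to a centered Gaussian of variance $1/2$. Replacing $V_{j-1}$ by $V$ multiplies the density of $U_{N_j}$ by a constant times
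\[\exp\big(-2^{-3/2}R_j+O(N_j^2q_{j+1}^{-3/2})\big),\]
and the error term tends to $0$ uniformly. Under $V$, therefore,
\[\frac{\mathbb P(-1<R_j<0)}{\mathbb P(0<R_j<1)}\longrightarrow\frac{\int_0^1\exp(-x^2+2^{-3/2}x)\,dx}{\int_0^1\exp(-x^2-2^{-3/2}x)\,dx}>1 .\]
For independent uniform eigenvalues, both probabilities would have the same positive limit. Hence $d_N(2N)$ does not tend to $0$ for the potential $V$, although $\|\rho\|_\infty<2$.
\end{example}

\end{document}
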